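\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\Err}{\mathcal{E}_n}
\DeclareMathOperator{\bias}{bias}

\title{Removing Survivorship Bias from Decentralized Optimization: The Sharp Rate under Unknown, Data-Dependent Node Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Removing Survivorship Bias from Decentralized Optimization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ smooth strongly convex functions held by nodes that fail permanently. In each round, node $i$ fails with an unknown probability $p_i\le p$ that may depend arbitrarily on its data, so the survivors are a biased sample. We show that this bias can be removed, and we determine the minimax error $\Err(p)$ with the exact constant in the exponent. For every fixed condition number above one,
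\[
\ln\frac1{\Err(p)}=\Big(\frac12+o(1)\Big)\min\Big\{\ln\frac np,\ \frac{\ln\ln n\,\big(\ln\ln n+2\ln\frac1p\big)}{\ln\frac1{1-p}}\Big\}.
\]
There is a phase transition at $p\sim3(\ln\ln n)^2/\ln n$. Below it, unknown data-dependent rates cost only a factor $n^{o(1)}$ over known equal rates. For constant $p$ the error still tends to zero, but more slowly than any power of $n$. The lower bound allows messages of unlimited size, including farewell messages.
\end{abstract}

\section*{Introduction}

A network of $n$ nodes has to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\;F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where only node $i$ can evaluate $f_i$. Nodes leave during the computation and never return, but the target remains the minimizer $\xs$ of the original average. Kuruzov and Murzina \cite{km} study this problem and propose Legacy-GT, in which a departing node leaves behind a quadratic surrogate of its function. Their error bound charges each departure about $1/n$ times the optimization error at that moment. It is small when departures are few or late.

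\textbf{The survivorship problem.}
In a large network, departures are neither few nor late. In the standard reliability model, node $i$ fails in each round with some probability $p_i\le p$. About $pn$ nodes may then leave after the very first round, so the legacy bound stays at order $p$ or more however large $n$ is. The survivors cannot simply stand in for the departed, because failure rates are correlated with data. Nor can we estimate $p_i$ and reweight, because a node fails only once and is of no further use afterwards. Can a large network nevertheless solve \eqref{eq:problem}, and how accurately?

Work on open multi-agent systems bounds the drift of the minimizer or follows the objective of the agents currently present \cite{hr,hsieh}. In federated learning, unknown participation probabilities can be corrected, and stale gradients can be reused, provided that clients keep returning \cite{wangji,xiang,gu}. Under arbitrary participation a constant bias is unavoidable \cite{anarchic}. We know of no earlier method whose error vanishes under permanent failures with unknown data-dependent rates.

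In statistics, unobserved differences in hazard rates are known as frailty \cite{vaupel}, and mixtures of geometric laws have been used to correct survey nonresponse \cite{gr}. Estimation by signed weights goes back to the unseen-species problem \cite{gt,osw}. Polyanskiy and Wu \cite{pw} show that such estimators are dual to lower bounds built from nearly indistinguishable mixtures, and we use both sides of this duality. These works estimate a quantity that is fixed in advance. In optimization each query depends on the previous answer, and the population keeps dying while that answer is awaited. This is what determines our rate.

\textbf{Our approach: extrapolation instead of legacies.}
Four ideas are involved.
\emph{(i)~Extrapolation in time:} the network averages the same gradients in several rounds. The averages drift as nodes fail, and the drift can be extrapolated back to round $0$, when everyone was present.
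\emph{(ii)~A sharp waiting time:} a query made in round $t$ can be debiased at about round $t/\sqrt{1-p}$, and no earlier. This is the $\theta^2$ threshold for incomplete polynomials, due to Lorentz \cite{lorentz} and Saff and Varga \cite{sv}. We prove the quantitative versions we need, uniformly in $p$.
\emph{(iii)~Committees:} few waits fit into the life of the network, so each must yield a large gain. Many small groups of nodes solve corrected subproblems, as in DANE \cite{dane}, and one wait selects the best solution. Unrepresentative groups are pruned, as in the halving algorithm \cite{littlestone} and the median mechanism \cite{rr}.
\emph{(iv)~Decoys:} the lower bound uses a chain of hidden directions, a standard device \cite{ny,as}. A few long-lived nodes exactly cancel what the short-lived nodes reveal about the next direction.

\begin{table}
\caption{Error relative to the initial radius when node $i$ fails with probability $p_i\le p$ per round. The condition number is fixed, and $\Phi$ is defined in \eqref{eq:phi}.}\label{tab:compare}
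\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Error & Source\\
\hline
drop the departed nodes & $\Theta(1)$ in the worst case & \cite{km}\\
Legacy-GT & bound does not decay with $n$ & \cite{km}\\
reweighting by \emph{known} rates & $n^{-\Omega(1)}$ & Rem.~\ref{rem:known}\\
Algorithm~\ref{alg:egd}, for $p\le e^{-(\ln n)^{2/3}}$ & $\le n^{o(1)}\sqrt{p/n}$ & Thm.~\ref{thm:egd}\\
Algorithm~\ref{alg:com}, for larger $p$ & $\le n^{-1/2+o(1)}+e^{-(1/2-o(1))\Phi}$ & Thm.~\ref{thm:upper}\\
every protocol & $\gtrsim\sqrt{p/n}+e^{-(1/2+o(1))\Phi}$ & Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\textbf{Our Contribution.}
On the method side (Sec.~\ref{sec:algo}), we give two algorithms that need neither the individual failure rates nor farewell messages. The first is gradient descent with repeated averaging. It uses one vector per node per round and has an explicit finite-$n$ guarantee. The second handles every failure rate bounded away from one.

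On the theory side (Sec.~\ref{sec:theory}), we prove a lower bound for all protocols. It matches the algorithms up to a factor $1+o(1)$ in the exponent, from $p=1/n$ to constant $p$ (Theorem~\ref{thm:main} and Table~\ref{tab:compare}).

\section{Problem Statement and Assumptions}\label{sec:setup}

\begin{assumption}[Functions]\label{as:fun}
Each $f_i:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$, and $\norm{\nabla f_i(0)}\le\mu R$.
\end{assumption}
In particular $\norm{\xs}\le R$. We write $\Pi$ for the projection onto the ball of radius $R$.

\begin{assumption}[Failures]\label{as:fail}
Node $i$ is present in rounds $0,\dots,T_i$. The lifetimes $T_i$ are independent, and $\Pr(T_i\ge t)=z_i^t$ with $z_i=1-p_i\in[1-p,1]$. The pairs $(f_i,p_i)$ are otherwise arbitrary. Nobody knows $p_i$, not even node $i$.
\end{assumption}

\begin{assumption}[Protocols]\label{as:prot}
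In each round, every present node makes at most $n$ adaptive calls to a first-order oracle for its own function and then broadcasts an arbitrary message. A node may be warned that the current round is its last. The nodes know $n,p,\mu,L,R$ and may share randomness. The output $\hat x$ is any function of the messages and the randomness. The number of rounds is unlimited.
\end{assumption}
On a sparse graph, one round of our algorithms stands for one network-wide exchange. The lower bound applies directly to every topology, since broadcast can simulate it.

The \emph{minimax error} is
\[
\Err(p)=\sup_d\ \inf_{\text{protocols}}\ \sup_{(f_i,p_i)_{i\le n}}\ \frac{\E\norm{\hat x-\xs}}R .
\]
It is nondecreasing in $p$. Throughout, we use the notation
\begin{equation}\label{eq:phi}
a=1-p,\quad\lambda=\ln\frac1a,\quad\Lambda=\ln n,\quad\ell=\ln\ln n,\quad
\Phi=\frac{\ell\,(\ell+2\ln\frac1p)}{\lambda}.
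\end{equation}
We assume $p\le p_0$ for a fixed $p_0<1$, so that $p\le\lambda=O(p)$. The letter $\eta\in(0,\frac14)$ denotes a fixed slack. Constants $c,C>0$, the symbols $O(\cdot)$ and $o(\cdot)$, and the meaning of ``large $n$'' may depend on $\kappa,p_0,\eta$, but not on $p$ or $d$.

\section{The General Algorithm}\label{sec:algo}

\subsection{Extrapolation filters}
A \emph{filter on $[t,s]$} is a polynomial $h(z)=\sum_{u=t}^sc_uz^u$. Define
\[
\bias(h)=\max_{z\in[a,1]}|h(z)-1|,\qquad\norm h_1=\sum_u|c_u|,\qquad w_h(T)=\sum_{u\le T}c_u .
\]
The weight $w_h(T_i)$ is zero if node $i$ left before round $t$, and it is known to everyone after round $s$. It satisfies $|w_h(T_i)|\le\norm h_1$ and $\E w_h(T_i)=h(z_i)$. So if the nodes present in round $t$ compute vectors $v_i$, then
\[
\frac1n\sum_iw_h(T_i)\,v_i=\sum_{u=t}^sc_uS_u,\qquad S_u=\frac1n\sum_{i:\,T_i\ge u}v_i,
\]
estimates the average of $v_i$ over \emph{all} $n$ nodes, including those that never computed it. For example, $(t+1)S_t-tS_{t+1}$ is the linear extrapolation to round $0$. Higher orders give the following.

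\begin{lemma}[Binomial filter; proof in App.~\ref{app:filters}]\label{lem:binom}
Let $t\ge0$ and $1\le D\le W$ be integers, and let $s=t+W$. There is a filter on $[t,s-1]$ with $h(1)=1$, $\bias(h)\le(e\lambda s/D)^D$ and $\norm h_1\le(4es/W)^D$.
\end{lemma}

The next two lemmas identify the shortest window on which debiasing is possible.

\begin{lemma}[Sharp filter; proof in App.~\ref{app:filters}]\label{lem:sharp}
Let $t\ge1$, $s\ge e^{(1+\eta)\lambda/2}\,t$ and $W=s-t\ge C$. There is a filter on $[t,s]$ with $\bias(h)\le Ce^{-cW}/p$ and $\norm h_1\le(120/p)^W$.
\end{lemma}

\begin{lemma}[Decoy measure; proof in App.~\ref{app:filters}]\label{lem:decoy}
Let $1\le t\le s\le e^{(1-\eta)\lambda/2}\,t$. There is a signed measure $\nu$ on $[a^{1-\eta},1]$, of total variation $\norm\nu\le e^{-c\lambda t}$, such that $\int z^u\,d\nu(z)=a^u$ for $u=t,\dots,s$.
\end{lemma}

\subsection{Extrapolated gradient descent and its committee variant}

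Algorithm~\ref{alg:egd} spends $D$ rounds on each gradient step and needs only network-wide sums.

\begin{algorithm}
\caption{Extrapolated gradient descent, with parameters $K$ and $D$}\label{alg:egd}
\begin{algorithmic}[1]
\STATE $x^0=0$
\FOR{$k=0,\dots,K-1$}
\STATE in each round $u\in\{kD,\dots,kD+D-1\}$, form $S_u=\frac1n\sum_{i:\,T_i\ge u}\nabla f_i(x^k)$
\STATE $x^{k+1}=\Pi\big(x^k-\frac1L\sum_uc_uS_u\big)$, with $c_u$ from Lemma~\ref{lem:binom} for $t=kD$, $W=D$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:com} is meant for $\lambda\ge\ell^2/\Lambda$. Its parameters are
\[
t_j=\Big\lceil\frac{\ell^2}\lambda e^{(1/2+\eta)\lambda j}\Big\rceil,\qquad B=\lceil\ell^{3/2}\rceil,\qquad N=\lceil e^{\Lambda/\ell}\rceil,\qquad\theta=\Lambda^{-12}.
\]
Let $J$ be the largest $j$ with $\lambda t_j\le\Lambda^{1-\eta}$. Then $J\le2\ell/\lambda\le2\Lambda/\ell$. Stage $j$ occupies rounds $t_j,\dots,t_{j+1}-1$.

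\begin{lemma}[Refining old queries; proof in App.~\ref{app:filters}]\label{lem:family}
For large $n$ and $0\le k\le j<J$, there is a filter $h_{k,j}$ on $[t_k+B+1,\,t_{j+1}-1]$ with $\bias(h_{k,j})\le\Lambda^{-10(j-k+1)}$ and $\norm{h_{k,j}}_1\le e^{O(\Lambda/\ell)}$.
\end{lemma}

The algorithm maintains an anchor $y_j$, an estimate $g_j$ of $\nabla F(y_j)$, and a scale $\gamma_j\ge\norm{g_j}$. It uses disjoint random \emph{panels} $P_0,\dots,P_{J-1}$: each node that is in no earlier panel joins $P_j$ independently with probability $\theta$, whether or not it is present. Write $w_{k,j}$ for the weights of $h_{k,j}$. The gradient at a candidate $x$ for the next anchor is estimated by
\begin{equation}\label{eq:est}
\hat g_j(x)=\frac1{\theta n}\sum_{i\in P_j}\Big[\nabla f_i(0)+\sum_{k=0}^jw_{k,j}(T_i)\big(\nabla f_i(y_{k+1})-\nabla f_i(y_k)\big)\Big],
\end{equation}
where $y_{j+1}$ is read as $x$. The sum telescopes as in SARAH \cite{sarah}. Older increments are larger, and they receive longer and more accurate filters.

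A \emph{committee} of size $m$ is a tuple $G\in[n]^m$, and $F_G$ is the average of its members' functions. It \emph{passes test $k$} if
\begin{equation}\label{eq:test}
\norm{\nabla F_G(y_{k+1})-\nabla F_G(y_k)-(g_{k+1}-g_k)}\le\delta_m\gamma_k,\qquad\delta_m=\ell/\sqrt m .
\end{equation}
Let $X(y,g,G)$ be the result of $B$ gradient steps of size $1/L$, started at $y$, on the function $x\mapsto F_G(x)+\inner{g-\nabla F_G(y)}x$. Put also $X(y,g,\varnothing)=y-g/L$.

\begin{algorithm}
\caption{Committee extrapolation}\label{alg:com}
\begin{algorithmic}[1]
\STATE in round $0$, all nodes broadcast $\nabla f_i(0)$; set $y_0=0$, $g_0=\nabla F(0)$, $\gamma_0=\mu R$
\FOR{$j=0,\dots,J-1$}
\STATE for each $m\le\Lambda^2$, let $V_j^m$ be the set of committees of size $m$ that pass tests $0,\dots,j-1$ and whose members are present in round $t_j$
\STATE draw $N$ committees independently and uniformly from each nonempty $V_j^m$
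\STATE in rounds $t_j+1,\dots,t_j+B$, each drawn $G$ computes the candidate $X(y_j,g_j,G)$, unless it loses a member; add the candidate $X(y_j,g_j,\varnothing)$
\STATE in round $t_j+B+1$, all present nodes broadcast their gradients at all candidates
\STATE after round $t_{j+1}-1$, let $y_{j+1}$ be the candidate that minimizes $\norm{\hat g_j(\cdot)}$
\STATE set $g_{j+1}=\hat g_j(y_{j+1})$ and $\gamma_{j+1}=\max\{\norm{g_{j+1}},\Lambda^{-2}\gamma_j\}$
\STATE leave the loop if $\gamma_{j+1}\le n^{-1/2+\eta}\mu R$
\ENDFOR
\STATE output the projection $\Pi$ of the last anchor
\end{algorithmic}
\end{algorithm}

Every gradient needed in line 3, or carrying a nonzero weight in \eqref{eq:est}, has already been broadcast. The run takes at most $\Lambda^2$ rounds, with $n^{o(1)}$ gradients per node per round.

\section{General Analysis and Main Theoretical Results}\label{sec:theory}

\begin{theorem}[Minimax error; proof in App.~\ref{app:main}]\label{thm:main}
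Fix $\kappa>1$ and $p_0<1$. As $n\to\infty$, uniformly over $p\in[1/n,p_0]$,
\[
\ln\frac1{\Err(p)}=\Big(\frac12+o(1)\Big)\min\Big\{\ln\frac np,\ \Phi\Big\}.
\]
\end{theorem}

Substituting values of $p$ gives the two regimes.

\begin{corollary}[Phase transition]\label{cor:phase}
Let $p^\star=3(\ln\ln n)^2/\ln n$.
\begin{itemize}
\item[(i)] If $1/n\le p\le p^\star$, then $\Err(p)=n^{o(1)}\sqrt{p/n}$.
\item[(ii)] If $p=bp^\star$ for a constant $b>1$, then $\Err(p)=n^{-1/(2b)+o(1)}$.
\item[(iii)] If $p\in(0,1)$ is constant, then
$\Err(p)=\exp\big(-(1+o(1))\frac{(\ln\ln n)^2}{2\ln(1/(1-p))}\big)$.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:main} combines the three results below.

\subsection{Case I: Rare Failures}

\begin{theorem}[Proof in App.~\ref{app:egd}]\label{thm:egd}
Let $A=(4eK)^D$, and suppose $4\kappa A\,pKD\le1$. For every $n$ and $d$, Algorithm~\ref{alg:egd} satisfies
\[
\frac{\E\norm{x^K-\xs}}R\le e^{-K/\kappa}+4\kappa\,(e\lambda K)^D+12\kappa A\sqrt{\frac{pKD}n}.
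\]
\end{theorem}
Each extra averaging round per step multiplies the bias term by $e\lambda K$. If $1/n\le p\le n^{-b}$ for a constant $b>0$, then $K=\lceil\kappa\ln n\rceil$ and $D=\lceil2/b\rceil$ give error $\sqrt{p/n}$ up to logarithmic factors.

\subsection{Case II: Frequent Failures}

\begin{theorem}[Proof in App.~\ref{app:upper}]\label{thm:upper}
Let $\lambda\ge\ell^2/\Lambda$. For large $n$ and every $d$, Algorithm~\ref{alg:com} satisfies
$\E\norm{\hat x-\xs}/R\le3n^{-1/2+\eta}+e^{-(1-4\eta)\Phi/2}$.
\end{theorem}

\begin{theorem}[Lower bound for all protocols; proof in App.~\ref{app:lower}]\label{thm:lower}
For large $n$, the following bounds hold already in dimension $O(\ln^2n)$, and even if the oracle returns derivatives of all orders.
\begin{itemize}
\item[(a)] If $\lambda\ge\ell^2/\Lambda$, then $\Err(p)\ge\exp\big(-\frac{1+o(1)}{1-2\eta}\cdot\frac\Phi2\big)$.
\item[(b)] If $p\ge1/n$, then $\Err(p)\ge c\sqrt{p/n}$, even when all $p_i$ are known to equal $p$.
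\end{itemize}
\end{theorem}

The two proofs arrive at $\Phi$ in the same way. Each wait multiplies the round number $t$ by $e^{\lambda/2}$. Each stage multiplies the error by about $\sqrt{\lambda^2t/\Lambda}$. The short-lived nodes are gone when $\lambda t\approx\Lambda$. In the variable $u=\ln(\lambda t)$, the total gain is therefore
$\frac2\lambda\int_0^\ell\frac12\big(\ell+\ln\frac1\lambda-u\big)\,du\approx\frac\Phi2$.

\begin{remark}[The price of not knowing the rates; proof in App.~\ref{app:egd}]\label{rem:known}
If each node knows its own $p_i$, then error $n^{-c}$ is attainable for every $p\le p_0$. The slow rate in Corollary~\ref{cor:phase}(iii) is thus caused by ignorance of the rates.
\end{remark}

\section{Conclusion}

Under memoryless failures, survivorship bias can be removed without knowing any individual failure rate, because later departures reveal how earlier ones distorted the population. Below the threshold $p^\star$ this costs almost nothing. Above it, waiting for those departures becomes the bottleneck, and no farewell message removes it.

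Three limitations remain. Theorem~\ref{thm:main} treats $\kappa$ as fixed, and its $o(1)$ term decays slowly. Algorithm~\ref{alg:com} is a proof of attainability, and a direct implementation of its sets $V_j^m$ takes quasi-polynomial time. Finally, the upper bounds count network-wide exchanges, so the optimal dependence on the spectral gap of a gossip network is open.

\appendix
\section{Missing Proofs for Sections~\ref{sec:algo} and~\ref{sec:theory}}

We use two standard facts. First, a gradient step of size $1/L$ on a $\mu$-strongly convex, $L$-smooth function is a $(1-1/\kappa)$-contraction. Second, if $X_1,\dots,X_m$ are independent random vectors in a Euclidean space with $\norm{X_i}\le b$, then by \cite[Thm.~3.5]{pinelis},
\begin{equation}\label{eq:hoeff}
\Pr\Big(\Big\|\sum_i(X_i-\E X_i)\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{8mb^2}\Big).
\end{equation}

\subsection{Filters and Decoys}\label{app:filters}

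\textbf{Proof of Lemma~\ref{lem:binom}.}
For $t=0$ take $h=1$. Otherwise let $q=\lfloor W/D\rfloor$ and $M=\lceil t/q\rceil+D-1\ge D$, and put
\[
h(z)=\sum_{k<D}\binom Mk(1-z^q)^kz^{q(M-k)} .
\]
The exponents lie between $q\lceil t/q\rceil\ge t$ and $qM\le s-1$, and $h(1)=1$. For $z\in[a,1]$, the number $1-h(z)$ is the probability of at least $D$ successes in $M$ trials with success probability $1-z^q\le\lambda q$. It is therefore at most $\binom MD(\lambda q)^D\le(e\lambda s/D)^D$. Finally, $\norm h_1\le2^D\sum_{k\le D}\binom Mk\le(2eM/D)^D$, and $M/D\le s/(qD)\le2s/W$. \hfill$\blacksquare$

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:sharp}.}
We construct $h$ as a distribution function with almost all its mass to the left of $a$. Let $b=a^{1+\eta/2}$, $c_1=(1-p_0)\eta/6$ and $r=\lceil1/c_1\rceil$. Then $b\le a-3c_1p$ and $1-b\le2p$.

\emph{Step 1: some mass to the left of $a$.}
Let $\phi_k$ be the orthonormal polynomials for the weight $x^t$ on $[0,1]$, with positive leading coefficients. The Jacobi recurrence \cite[Sec.~4.5]{szego} gives
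\begin{align*}
\inner{x\phi_k}{\phi_k}&=\frac12+\frac{t^2}{2(2k+t)(2k+t+2)},\\
\inner{x\phi_k}{\phi_{k-1}}&=\frac{k(k+t)}{(2k+t)\sqrt{(2k+t)^2-1}},
\end{align*}
and $\inner{x\phi_k}{\phi_{k'}}=0$ for $|k-k'|>1$. Put $k_0=\lceil t(b^{-1/2}-1)/2\rceil$. For $k\ge k_0$ we have $t^2/(2k+t)^2\le b$, so the first quantity is at most $(1+b)/2$ and the second is at least $(1-b)/4$.

Let $Q=r^{-1/2}\sum_{k=k_0}^{k_0+r-1}(-1)^k\phi_k$. Then $x^tQ(x)^2$ is a probability density on $[0,1]$, with mean at most
\[
\frac{1+b}2-\frac{r-1}r\cdot\frac{1-b}2=b+\frac{1-b}{2r}\le a-2c_1p .
\]
By Markov's inequality, it gives mass at least $c_1p$ to $[0,a-c_1p]$.

\emph{Step 2: amplification.}
Let $\mathsf T$ be the Chebyshev polynomial of degree $k_1=\lfloor\eta W/10\rfloor$ for the interval $[a,1]$. It satisfies $|\mathsf T|\le1$ on $[a,1]$ and $|\mathsf T|\ge(1+2c_1)^{k_1}$ on $[0,a-c_1p]$. Define
\[
h(z)=\int_0^zx^tQ^2\mathsf T^2\,dx\Big/\int_0^1x^tQ^2\mathsf T^2\,dx .
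\]
On $[a,1]$ we get $0\le1-h\le(c_1p)^{-1}(1+2c_1)^{-2k_1}$, which is the bias bound. All exponents of $h$ exceed $t$. By convexity of the exponential,
$t(b^{-1/2}-1)\le\frac{1+\eta/2}{1+\eta}W\le(1-\frac\eta4)W$.
Hence $\deg h\le s+2r+1-\eta W/20$, which is at most $s$ for $W\ge C$.

\emph{Step 3: the coefficients.}
Write $h=z^tH(z)$, where $\deg H\le W$. On $[a,1]$ we have $|H|\le e^{\lambda t}\le e^{2W}$, because $W\ge\lambda t/2$. By Bernstein's growth lemma, a polynomial of degree at most $W$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^W$ at every $\zeta\in\mathbb C$. After rescaling the interval, this gives $|H|\le(8e^2/p)^W$ on the unit circle. The same bound holds for each of the $W+1\le2^W$ coefficients, and $16e^2<120$. \hfill$\blacksquare$

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:decoy}.}
Let $b=a^{1-\eta}$, so that $t\ge s\sqrt b$. On $\mathbb C\setminus([b,1]\cup\{0\})$ define, with the principal square root,
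\[
U(z)=\operatorname{Re}\int_b^z\sqrt{\frac{\zeta-b}{\zeta-1}}\;\frac{d\zeta}\zeta .
\]
The periods around $0$ and $[b,1]$ are $2\pi i\sqrt b$ and $2\pi i(1-\sqrt b)$, so $U$ is single-valued and harmonic. The integrand is integrable and purely imaginary on both sides of $(b,1)$, so $U$ extends continuously by $0$ to $[b,1]$. Moreover, $U=\sqrt b\ln|z|+O(1)$ near $0$, and $U=\ln|z|+O(1)$ near $\infty$.

Let $h$ be a nonzero filter on $[t,s]$. Then $\ln|h|-sU$ is subharmonic and bounded above near $0$ and $\infty$, so these two singularities are removable. The maximum principle gives $|h(a)|\le e^{sU(a)}\max_{[b,1]}|h|$. Since $b-a\ge(1-p_0)\eta\lambda$,
\[
U(a)=-\int_a^b\sqrt{\frac{b-x}{1-x}}\,\frac{dx}x\le-\frac{2(b-a)^{3/2}}{3\sqrt p}\le-c\lambda .
\]
Thus $h\mapsto h(a)$ is a functional of norm at most $e^{-c\lambda t}$ on a subspace of $C[b,1]$. The Hahn--Banach and Riesz theorems provide $\nu$. \hfill$\blacksquare$

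\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:family}.}
Let $t=t_k+B+1$, $s=t_{j+1}-1$, $W=s-t$ and $r=j-k+1$. Since $B/t_0=O(\lambda/\sqrt\ell)$, we have $s/t\ge e^{(1+\eta)\lambda r/2}$. Hence $W\ge t\lambda r/2\ge r\ell^2/2$ and $s/W\le1+2/(\lambda r)$. Also $p\ge1/\Lambda$.

If $W\le\Lambda/\ell^2$, use Lemma~\ref{lem:sharp}. The bias is at most $C\Lambda e^{-cr\ell^2/2}\le\Lambda^{-10r}$, and $\ln\norm h_1\le W\ln(120\Lambda)=O(\Lambda/\ell)$.

Otherwise use Lemma~\ref{lem:binom} with $D=\lceil\Lambda/\ell^3+20r/\eta\rceil\le W$. Since $\lambda s\le\Lambda^{1-\eta}$, the bias is at most $(e\ell^3\Lambda^{-\eta})^D\le\Lambda^{-\eta D/2}\le\Lambda^{-10r}$. Moreover,
\[
\ln\norm h_1\le D\Big(3+\ln\Big(1+\frac2{\lambda r}\Big)\Big)=O\Big(\frac\Lambda{\ell^2}+r+\frac1\lambda\Big)=O\Big(\frac\Lambda\ell\Big),
\]
because $r\le J\le2\Lambda/\ell$. \hfill$\blacksquare$

\subsection{Proofs for Case I (Rare Failures)}\label{app:egd}

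\textbf{Proof of Theorem~\ref{thm:egd}.}
Let $\bar x^k$ be the iterates of exact projected gradient descent from $0$. They are deterministic, with $\norm{\bar x^K-\xs}\le e^{-K/\kappa}R$ and $\norm{\nabla f_i(\bar x^k)}\le2LR$. Let $w_{k,i}$ be the weight of node $i$ in step $k$, and put
\[
e_k=\norm{x^k-\bar x^k},\qquad\xi_k=\frac1n\sum_i(w_{k,i}-1)\nabla f_i(\bar x^k).
\]
Contraction and smoothness give
\begin{equation}\label{eq:rec}
e_{k+1}\le\Big(1-\frac1\kappa+\frac1n\sum_i|w_{k,i}-1|\Big)e_k+\frac{\norm{\xi_k}}L .
\end{equation}
Since $h(1)=1$, we have $|w_{k,i}-1|\le A\,\ind\{T_i<KD\}$. Put $q=pKD\ge\Pr(T_i<KD)$. Splitting $\xi_k$ into its mean and a sum of independent centered terms yields
\[
\E\norm{\xi_k}\le2LR\big((e\lambda K)^D+A\sqrt{q/n}\big).
\]
Consider the event that at most a fraction $1/(2\kappa A)$ of the nodes have $T_i<KD$. On it, the factor in \eqref{eq:rec} is at most $1-1/(2\kappa)$. So this event contributes at most $4\kappa R((e\lambda K)^D+A\sqrt{q/n})$ to $\E e_K$.

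Since $q\le1/(4\kappa A)$, Chebyshev's inequality bounds the probability of the complement by $\min\{1,(4\kappa A)^2q/n\}\le4\kappa A\sqrt{q/n}$. There we use $e_K\le2R$. Adding the two contributions proves the theorem. \hfill$\blacksquare$

\medskip\noindent
\textbf{Proof of Remark~\ref{rem:known}.}
Take one step per round, with the unbiased weights $w_{k,i}=\ind\{T_i\ge k\}z_i^{-k}$. Then $\E\norm{\xi_k}\le2LRe^{\lambda K/2}/\sqrt n$. By Chebyshev's inequality, all $K$ factors in \eqref{eq:rec} are at most $4$, except with probability $Ke^{\lambda K}/n$. The relative error is thus at most $e^{-K/\kappa}+4^Ke^{\lambda K/2}/\sqrt n+2Ke^{\lambda K}/n$. Choose $K$ to be a small multiple of $\ln n$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper} (Case II, Upper Bound)}\label{app:upper}

Let $U_j$ be the set of nodes outside $P_0,\dots,P_{j-1}$. By contraction, every $G$, including $\varnothing$, satisfies
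\begin{equation}\label{eq:step}
\norm{X(y,g,G)-y}\le\norm g/\mu .
\end{equation}

\emph{Step 1: concentration despite adaptivity.}
We use a description-length argument, as in \cite{dwork}. A \emph{script} is a sequence $(G_0,\dots,G_{J-1})$ whose entries are committees of size at most $\Lambda^2$, or $\varnothing$. There are $e^{O(\Lambda^4)}$ scripts. Each script defines a path by
\[
y_{j+1}=X(y_j,g_j,G_j),\qquad g_{j+1}=\hat g_j(y_{j+1}),
\]
whether or not its committees are present. Every candidate of the actual run, together with the anchors before it, lies on such a path. For the analysis, we extend each path by $y_{J+1}=\xs$ and $g_{J+1}=0$.

Let $\mathcal F_j$ be generated by $P_0,\dots,P_{j-1}$ and the lifetimes of their members. For a fixed script and $j\le J$, the points $y_0,\dots,y_{j+1}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the lifetimes of the nodes in $U_j$ and their memberships in $P_j$ are independent and have their original laws. We claim that the following hold for all scripts and all $j$, with probability at least $1-1/n$.
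\begin{itemize}
\item[(E1)] For $j<J$,
\[
\norm{g_{j+1}-\E[g_{j+1}\mid\mathcal F_j]}\le n^{-1/2+\eta/2}\Big(\mu R+L\sum_{k\le j}\norm{y_{k+1}-y_k}\Big).
\]
\item[(E2)] $n-|U_J|\le2\Lambda^{-11}n$, and $\norm{\frac1n\sum_{i\notin U_j}\nabla f_i(\xs)}\le n^{-1/2+\eta/2}\mu R$.
\item[(E3)] Let $\omega_i^j=\frac1n\ind\{i\in U_J,\,T_i\ge t_j\}z_i^{-t_j}$. For $v_i\equiv1$, and for each family $v_i=\nabla f_i(y_{k+1})-\nabla f_i(y_k)$ with $k\le J$,
\[
\Big\|\sum_i\omega_i^jv_i-\frac1n\sum_{i\in U_J}v_i\Big\|\le n^{-1/3}\max_i\norm{v_i}.
\]
\end{itemize}
Each statement follows from \eqref{eq:hoeff}. For (E1), condition on $\mathcal F_j$ and use $|w_{k,j}|/\theta\le n^{o(1)}$. For (E2), the nodes lie outside $U_j$ independently with a common probability at most $J\theta\le\Lambda^{-11}$, while $\sum_i\nabla f_i(\xs)=0$ and $\norm{\nabla f_i(\xs)}\le2LR$. For (E3), condition on $\mathcal F_J$ and use $z_i^{-t_j}\le e^{\lambda t_J}=n^{o(1)}$. Each failure probability is at most $\exp(-n^{\eta-o(1)})$, so a union bound proves the claim.

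Call $G\in V_j^m$ \emph{useful} if its members are present in round $t_j+B$ and
\begin{equation}\label{eq:useful}
\norm{\nabla F_G(\xs)-\nabla F_G(y_j)+g_j}\le3\kappa\delta_m\gamma_j .
\end{equation}
The useful committees are determined by the lifetimes, the panels and the earlier draws. So the following fails with probability at most $J\Lambda^2e^{-\sqrt N}\le1/n$.
\begin{itemize}
\item[(E4)] Whenever at least a fraction $N^{-1/2}$ of a nonempty $V_j^m$ is useful, a useful committee is drawn from it.
\end{itemize}
From now on, we assume (E1)--(E4) and consider the actual run.

\emph{Step 2: the estimates are accurate.}
We show by induction that
\begin{equation}\label{eq:inv}
\norm{g_j-\nabla F(y_j)}\le\Lambda^{-5}\gamma_j,\qquad\gamma_{j+1}\le\Big(1-\frac1{2\kappa}\Big)\gamma_j .
\end{equation}
The first inequality holds for $j=0$, and it implies $\norm{y_j-\xs}\le2\gamma_j/\mu$. Let $x$ be a candidate in stage $j$. By \eqref{eq:step}, $\norm{x-\xs}\le3\gamma_j/\mu$, and the $k$-th step of the path leading to $x$ has length at most $\gamma_k/\mu\le R$. The error of $\hat g_j(x)$ has three parts.
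\begin{itemize}
\item By (E1), the fluctuation around the conditional mean is at most $n^{-1/2+\eta/2}(1+\kappa J)\mu R$.
\item By Lemma~\ref{lem:family} and telescoping, that mean differs from $\frac1n\sum_{i\in U_j}\nabla f_i(x)$ by at most $\sum_{k\le j}\Lambda^{-10(j-k+1)}\kappa\gamma_k$. This is at most $2\kappa\Lambda^{-10}\gamma_j$, because $\gamma_k\le\Lambda^{2(j-k)}\gamma_j$.
\item By (E2), the omitted nodes contribute at most $6\kappa\Lambda^{-11}\gamma_j+n^{-1/2+\eta/2}\mu R$.
\end{itemize}
Stage $j$ is executed only if $\gamma_j>n^{-1/2+\eta}\mu R$. Therefore
\begin{equation}\label{eq:acc}
\norm{\hat g_j(x)-\nabla F(x)}\le\Lambda^{-7}\gamma_j .
\end{equation}
Since $\gamma_{j+1}\ge\Lambda^{-2}\gamma_j$, this gives the first part of \eqref{eq:inv} for $j+1$. An exact gradient step multiplies $\norm{\nabla F}$ by at most $1-1/\kappa$. So the gradient at the candidate $y_j-g_j/L$ has norm at most $(1-1/\kappa+2\Lambda^{-5})\gamma_j$. With \eqref{eq:acc}, this gives the second part.

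If the stopping rule is triggered, the error is at most $2n^{-1/2+\eta}R$. Assume from now on that all $J$ stages are executed.

\emph{Step 3: a useful committee gives a large gain.}
Let $G$ be useful and drawn. The gradient of its objective has norm at most $3\kappa\delta_m\gamma_j$ at $\xs$, and at most $\gamma_j$ at $y_j$. Its candidate is therefore within
\[
(3\kappa\delta_m+e^{-B/\kappa})\gamma_j/\mu\le4\kappa\delta_m\gamma_j/\mu
\]
of $\xs$, where we used $\delta_m\ge\ell/\Lambda$. By smoothness and \eqref{eq:acc},
\begin{equation}\label{eq:gain}
\gamma_{j+1}\le5\kappa^2\delta_m\gamma_j .
\end{equation}

\emph{Step 4: most stages have a useful committee.}
Fix $m\le\Lambda^2$. Let $j(m)$ be the largest $j\le J$ with $m\lambda^2t_j\le\Lambda/\ell^3$, or $0$ if there is none. We claim that \eqref{eq:gain} holds for all but $1/\lambda$ of the stages $j<j(m)$. We may assume $j(m)\ge1$, and we write $t^\ast=t_{j(m)}$.

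For $k\le J+1$, let $Y_k$ be the set of committees of size $m$ that pass tests $0,\dots,k-1$ and are present in round $t_{\min\{k,j(m)\}}$. Here test $J$ uses $y_{J+1}=\xs$ and $g_{J+1}=0$. Put $Y_k=Y_{J+1}$ for larger $k$. These sets decrease, and $Y_j=V_j^m$ for $j<j(m)$.

We first show that $Y_{J+1}$ is large. Let $\pi$ be the probability vector proportional to $\omega^{j(m)}$. It is supported on nodes present in round $t^\ast$, and $\pi_i\le2e^{\lambda t^\ast}/n$ by (E2) and (E3). The increments $v_i$ in test $k$ have norm at most $2\kappa\gamma_k$. By (E2), (E3) and \eqref{eq:inv}, their $\pi$-mean is within $3\Lambda^{-5}\gamma_k\le\delta_m\gamma_k/2$ of $g_{k+1}-g_k$. By \eqref{eq:hoeff}, a committee drawn from $\pi^{\otimes m}$ fails test $k$ with probability at most $2e^{-\ell^2/(128\kappa^2)}\le\frac1{2(J+1)}$. Hence $\pi^{\otimes m}(Y_{J+1})\ge\frac12$, and
\[
|Y_{J+1}|\ge\tfrac12\big(\tfrac n2e^{-\lambda t^\ast}\big)^m\ge n^me^{-2m\lambda t^\ast}.
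\]
It follows that
\[
\sum_{j<j(m)}\ln\frac{|Y_j|}{|Y_{j+B}|}\le B\ln\frac{n^m}{|Y_{J+1}|}\le2Bm\lambda t^\ast\le\frac{2B\Lambda}{\ell^3\lambda}.
\]
Since $\ln N\ge\Lambda/\ell$, at most $4B/(\ell^2\lambda)\le1/\lambda$ of these stages have $|Y_{j+B}|<N^{-1/2}|Y_j|$.

It remains to check that, for $j<j(m)$, every $G\in Y_{j+B}$ is useful in stage $j$. Its members are present in round $t_{j+1}>t_j+B$. Let $k=\min\{j+B,J+1\}$. Adding tests $j,\dots,k-1$ and using \eqref{eq:inv} gives
\[
\norm{\nabla F_G(y_k)-\nabla F_G(y_j)-g_k+g_j}\le2\kappa\delta_m\gamma_j .
\]
If $k=J+1$, this implies \eqref{eq:useful}. Otherwise \eqref{eq:useful} follows from
\[
\norm{g_k}+L\norm{y_k-\xs}\le(1+2\kappa)e^{-B/(2\kappa)}\gamma_j\le\delta_m\gamma_j .
\]
Now (E4) and Step 3 prove the claim.

\emph{Step 5: adding the gains.}
Let $H=\ell+\ln(1/\lambda)$. For $v\in[0,H]$ take $m=\lceil e^v\rceil\le\Lambda^2$. By the definitions of $t_j$ and $J$,
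\[
j(m)\ge\frac{\min\{(1-\eta)\ell,\,H-v\}-O(\ln\ell)}{(1/2+\eta)\lambda}.
\]
By Step 4, at least $j(m)-1/\lambda$ stages satisfy $\ln(\gamma_j/\gamma_{j+1})\ge v/2-\ln(5\kappa^2\ell)$. Every stage has a nonnegative gain, so
\begin{align*}
\ln\frac{\gamma_0}{\gamma_J}&=\int_0^\infty\#\Big\{j:\ln\frac{\gamma_j}{\gamma_{j+1}}\ge u\Big\}\,du\\
&\ge\frac{1-\eta}{(1+2\eta)\lambda}\int_0^H\min\{\ell,H-v\}\,dv-O\Big(\frac{\ell\ln\ell}\lambda\Big).
\end{align*}
The last integral is at least $\ell H-\ell^2/2=\lambda\Phi/2-O(\ell)$. Thus $\norm{y_J-\xs}\le2\gamma_J/\mu\le Re^{-(1-4\eta)\Phi/2}$ for large $n$. The failure of (E1)--(E4) adds at most $4R/n$ to the expected error. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

We draw a random instance and bound the average error of an arbitrary protocol. Steps 1--5 prove (a). In this subsection, $J$ denotes the number of levels of the instance.

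\emph{Step 1: levels.}
Let $d_0=\lceil200\Lambda\rceil$ and $J_0=\lceil\ell^{3/2}/\lambda\rceil$. Put
\[
\tau_j=j-1\quad(1\le j\le J_0+1),\qquad\tau_{j+1}=\lfloor e^{(1-\eta)\lambda/2}\tau_j\rfloor\quad(j>J_0).
\]
Let $J$ be the first index with $\lambda\tau_{J+1}\ge2\Lambda$. For $j>J_0$ we have $\lambda\tau_j\ge\ell^{3/2}$, and hence
\begin{equation}\label{eq:growth}
\tau_{j+1}\ge e^{(1-2\eta)\lambda/2}\tau_j .
\end{equation}
So $J-J_0=O(\ell/\lambda)$, $J\le\Lambda$ and $\tau_{J+1}\le\Lambda^2$. For $J_0<j\le J$, let $\nu_j$ be the measure of Lemma~\ref{lem:decoy} for $[\tau_j,\tau_{j+1}]$. With the constant $c$ of that lemma, put $\Gamma_j=e^{c\lambda\tau_j/2}$, so that $\norm{\nu_j}\le\Gamma_j^{-2}$. Define
\[
\beta_j=\tfrac14\quad(j\le J_0),\qquad\beta_j=\sqrt{c_2\lambda^2\tau_j/d_0}\quad(J_0<j\le J).
\]
By \eqref{eq:growth}, $\sum_{J_0<k\le j}\tau_k=O(\tau_j/\lambda)$. So for a small enough constant $c_2$ and large $n$,
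\begin{equation}\label{eq:budget}
\Lambda^{-1}\le\beta_j\le\tfrac14,\qquad\exp\Big(d_0\sum_{J_0<k\le j}\beta_k^2\Big)\le\Gamma_j^{1/2}.
\end{equation}

\emph{Step 2: the nodes.}
Draw independent uniform \emph{secrets} $\sigma_1,\dots,\sigma_J\in\{\pm1\}^{d_0}$ and $\sigma_{J+1}\in\{\pm1\}$. Given the secrets, each node independently receives a survival probability $z$ and \emph{labels} $\xi_1,\dots,\xi_J\in\{\pm1\}^{d_0}$. Under the \emph{ideal law}, $z=a$ and all label coordinates are independent, with $\E\xi_j=\beta_j\sigma_j$.

The actual law is a small perturbation of the ideal one. The labels of levels $j\le J_0$ follow the ideal law, independently of the rest. For the later levels, multiply the factors $1+\beta_j\sigma_{j,q}\xi_{j,q}$, $q\le d_0$, one coordinate at a time and level by level. Freeze the product forever if it exceeds $\Gamma_j$ during level $j$. Let $Z_j$ be its value after level $j$, with $Z_{J_0}=1$. Then $0\le Z_j\le2\Gamma_j$, and $Z_j$ involves only levels up to $j$. Under uniform labels, $(Z_j)$ is a martingale. We draw $z$ and the later labels from
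\begin{equation}\label{eq:law}
\Big[\alpha Z_J\,\delta_a+\sum_{j=J_0+1}^J\Big(2\Gamma_j|\nu_j|-\alpha(Z_j-Z_{j-1})\,\nu_j\Big)\Big](dz)\ \mathrm{Unif}(d\xi),
\end{equation}
where $\delta_a$ is the point mass at $a$ and $\alpha=1-\sum_j2\Gamma_j\norm{\nu_j}\ge1-\Lambda^{-3}$. This measure is nonnegative because $|Z_j-Z_{j-1}|\le2\Gamma_j$. It has mass one by the martingale property.

Under the ideal law each factor has mean $1+\beta_j^2$, so the unfrozen product is a submartingale. By Doob's inequality and \eqref{eq:budget}, freezing has ideal probability at most $\sum_j\Gamma_j^{-1/2}\le\Lambda^{-3}$. When no freezing occurs, $Z_J$ is the ideal density. So the actual and ideal laws are within $2\Lambda^{-3}$ in total variation distance.

Write $v_{i,j}=\xi_{i,j}/\sqrt{d_0}$ for the normalized labels of node $i$, and $\bar v_j$ for their average over the nodes. By Chebyshev's inequality, with probability $1-o(1)$,
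\begin{equation}\label{eq:means}
\norm{\bar v_j-\beta_j\sigma_j/\sqrt{d_0}}\le\beta_j/8\qquad\text{for all }j\le J .
\end{equation}
Finally, give node $i$ the scalar label $v_{i,J+1}=\sigma_{J+1}\ind\{z_i=a\}$.

\emph{Step 3: the functions.}
Write $x=(x_1,\dots,x_{J+1})\in(\R^{d_0})^J\times\R$. Let $\chi$ be a radial $C^\infty$ cutoff with a fixed profile, equal to $1$ on the ball of radius $\frac14$ and to $0$ outside the ball of radius $\frac12$. For a constant $c_0\le\frac18$, put
\[
\bar L=\frac{\mu+L}2,\qquad r_0=\frac{\mu R}{c_0\bar L},\qquad r_j=c_0\beta_jr_{j-1},\qquad x_j^\circ=\frac{r_j\sigma_j}{\sqrt{d_0}},
\]
and define
\begin{multline}\label{eq:hard}
\frac{f_i(x)}{\bar L}=\frac{\norm x^2}2-c_0r_0\inner{v_{i,1}}{x_1}\\
-c_0\sum_{j=1}^Jr_j\,\chi\Big(\frac{(x_j-x_j^\circ,\;x_{j+1})}{r_j}\Big)\inner{v_{i,j+1}}{x_{j+1}} .
\end{multline}
By scaling, the Hessian of each summand is bounded by an absolute constant. Summands of equal parity involve disjoint blocks. Hence $\norm{\nabla^2f_i-\bar LI}\le(L-\mu)/2$ if $c_0=c_0(\kappa)$ is small. All summands vanish near $0$, so $\norm{\nabla f_i(0)}=\mu R$. Thus Assumption~\ref{as:fun} holds.

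Under \eqref{eq:means}, the minimizer is given by
\[
\xs_j=c_0r_{j-1}\bar v_j,\qquad j=1,\dots,J+1 .
\]
Indeed, this point has $\norm{\xs_j-x_j^\circ}\le r_j/8$ and $\norm{\xs_{j+1}}\le r_j/8$ for $j\le J$. All cutoffs therefore equal $1$ near it, and $\nabla F$ vanishes there.

\emph{Step 4: no secret is found early.}
Say that a query $x$ \emph{opens gate $j$} if $\norm{x_j-x_j^\circ}\le r_j/2$. In that case the signs of $x_j$ agree with $\sigma_j$ in at least $3d_0/4$ coordinates. Otherwise the $j$-th summand of \eqref{eq:hard} vanishes near $x$.

Call rounds $\tau_j,\dots,\tau_{j+1}-1$ \emph{epoch $j$}. In the \emph{truncated run}, the oracles omit summands $j,\dots,J$ during epoch $j$, and they are exact from round $\tau_{J+1}$ on. We show that each query in epoch $j$ of this run opens a given gate $k\ge j$ with probability at most $e^{-d_0/32}$.

First let $j>J_0$. The query is determined by the protocol's randomness, by $\sigma_1,\dots,\sigma_{j-1}$, and by the following record of every node:
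\[
\big(\xi_1,\dots,\xi_{j-1},\ \ \min\{T,\tau_{j+1}\},\ \ \xi_j\ind\{T\ge\tau_j\}\big).
\]
Integrate the labels above level $j$ out of \eqref{eq:law}. By the martingale property, the bracket becomes
\[
\alpha(Z_j-Z_{j-1})(\delta_a-\nu_j)+(\text{terms free of }\sigma_j,\sigma_{j+1},\dots).
\]
The first term does not contribute to the law of the record. On $\{T\ge\tau_j\}$, the reason is that $\int z^u\,d(\delta_a-\nu_j)=0$ for $\tau_j\le u\le\tau_{j+1}$. On $\{T<\tau_j\}$, the label $\xi_j$ is hidden, and $Z_j-Z_{j-1}$ averages to zero over it. So the query is independent of $\sigma_j,\dots,\sigma_J$.

Now let $j\le J_0$, so that the epoch is a single round. A query of node $i$ is determined by the protocol's randomness, the earlier secrets, all labels below level $j$, all lifetimes, and its own label $\xi_{i,j}$. The marginal law of $z$ in \eqref{eq:law} involves no secret, so the only information about $\sigma_j,\dots,\sigma_J$ is $\xi_{i,j}$.

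In both cases, given the listed information, the coordinates of $\sigma_k$ are independent, and each takes a prescribed value with probability at most $5/8$. Hoeffding's inequality gives the bound $e^{-d_0/32}\le n^{-6}$. There are at most $n^2\Lambda^2$ queries before round $\tau_{J+1}$, and at most $\Lambda$ gates. So with probability $1-o(1)$ no gate is opened early, and then the real and truncated runs coincide.

\emph{Step 5: the last secret is lost.}
With probability $1-o(1)$, all of the following hold: \eqref{eq:means} is true, no gate is opened early, at least half of the nodes have $z_i=a$, and none of those nodes is present in round $\tau_{J+1}$. The last condition fails with probability at most $ne^{-2\Lambda}$.

This event is independent of $\sigma_{J+1}$. On it, the output does not depend on $\sigma_{J+1}$, whereas $\xs_{J+1}$ has sign $\sigma_{J+1}$ and magnitude at least $c_0r_J/2$. The expected error is therefore at least $c_0r_J/4$.

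It remains to estimate $r_J$. Let $H=\ell+\ln(1/\lambda)$ and $u_j=\ln(\lambda\tau_j)$. For $J_0<j\le J$ we have $\ln(1/\beta_j)=\frac12(H-u_j)+O(1)$. These $u_j$ lie in $[0,\ell+1]$, and by \eqref{eq:growth} they are spaced at least $(1-2\eta)\lambda/2$ apart. Hence
\[
\ln\frac R{r_J}\le\frac1{(1-2\eta)\lambda}\int_0^\ell(H-u)\,du+O\Big(\frac{\ell^{3/2}}\lambda\Big)=\frac{1+o(1)}{1-2\eta}\cdot\frac\Phi2 .
\]
This proves (a).

\emph{Step 6: proof of (b).}
Use \eqref{eq:hard} with $J=J_0=1$, $\tau_2=1$ and $z_i=a$ for all $i$. Let the last labels $v_{i,2}$ be independent uniform signs. Let $k$ be the number of nodes with $T_i=0$. Since $np\ge1$, the Paley--Zygmund inequality gives $\Pr(k\ge np/2)\ge1/8$. As before, with probability $1-o(1)$, \eqref{eq:means} holds and no gate is opened in round $0$.

On these events, condition on everything except the last labels of those $k$ nodes. The output is then fixed, while $\xs_2$ is a constant plus $c_0r_1S/n$, where $S$ is a sum of $k$ independent signs. For every real $b$ we have $\E|S-b|\ge\E|S|\ge\sqrt{k/3}$. Since $r_1\ge cR$, the expected error is at least $cR\sqrt{p/n}$. \hfill$\blacksquare$

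\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\bar p$ be the value of $p$ at which $\lambda=\ell^2/\Lambda$. For $p\ge\bar p$ we have $\ln(n/p)=(1+o(1))\Lambda$. The claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $\eta$ is arbitrary.

For $p<\bar p$ we have $\Phi\ge\ln(n/p)$, and Theorem~\ref{thm:lower}(b) gives the required lower bound on $\Err(p)$. For the upper bound there are two cases.

If $p\ge e^{-\Lambda^{2/3}}$, then $\Err(p)\le\Err(\bar p)\le n^{-1/2+o(1)}=n^{o(1)}\sqrt{p/n}$.

Otherwise, apply Theorem~\ref{thm:egd} with $K=\lceil\kappa\Lambda\rceil$ and $D=\lceil2\Lambda^{1/3}\rceil$. Then $A=e^{O(\ell\Lambda^{1/3})}$, so its hypothesis holds for large $n$. Both $e^{-K/\kappa}$ and $(e\lambda K)^D$ are at most $1/n\le\sqrt{p/n}$. Hence $\Err(p)\le n^{o(1)}\sqrt{p/n}$ in this case too. \hfill$\blacksquare$

\end{document}
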